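# Nearly Tight Bounds for Perfect Load Balancing by Matchings on Edge-Markovian Evolving Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each step of an edge-Markovian evolving graph on $n$ vertices, a missing edge is born with probability $p$ and a present edge dies with probability $q$. Shiraga and Kijima bounded the time in which averaging over random matchings confines all loads to three consecutive integers. Their bound is best for independent graphs, and it deteriorates as the graph gains memory. We ask how long the best online matching algorithm needs for *perfect* balance, in which any two loads differ by at most one. For this task, memory helps.

Let $d=np/(p+q)\ge2$. For a stationary graph with $(\log_2n)^{-2}\le p+q\le1$ and initial discrepancy at most $n$, the optimal worst-case time is
$$\min_{\ell\ge1}\ \max\{1,n/d^{\ell}\}\,(1-q)^{-\lceil(\ell-1)^2/4\rceil}$$
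up to polylogarithmic factors. The formula extends to arbitrarily slow graphs if $d\ge(1+\varepsilon)\ln n$. The lower bound covers every matching algorithm that cannot see the future. The upper bound is attained by a centralized algorithm that chooses how to round. For $d=n^{o(1)}$ we obtain an explicit time exponent with a phase transition, and this exponent is also attained with random rounding if $d\to\infty$.

## 1 Introduction

The links of wireless, peer-to-peer and social networks appear and disappear, but a link that exists now is likely to exist a moment later. The *edge-Markovian evolving graph* of Clementi et al. [7] is a basic model of this behavior. It is a sequence $G_0,G_1,\ldots$ of graphs on $n$ vertices in which each vertex pair follows its own two-state Markov chain, with birth probability $p$ and death probability $q$. The graphs are independent when $p+q=1$, and positively correlated when $p+q<1$.

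In the *load-balancing problem*, the vertices hold indivisible tokens. A *matching algorithm* chooses a matching of the current graph in each step, and matched vertices share their tokens as evenly as possible. The aim is to reduce the *discrepancy*, which is the largest load minus the smallest. Let $\Delta$ denote its initial value.

Shiraga and Kijima [14] showed that standard random matching algorithms reach discrepancy two in $O(r\log(\Delta n))$ steps with high probability, provided that $\max\{p,1-q\}=\Omega(1/n)$. The factor $r=\max\{(1-q)/p,\ p/(1-q)\}$ measures the memory of the graph, and equals one for independent graphs.

This paper concerns the last unit of discrepancy. To remove it, a last surplus token must find a last underloaded vertex. This takes $\Omega(n)$ steps if the matchings ignore the loads and the rounding is random (Section 5.3). On independent graphs, even an algorithm that sees the loads must wait about $1/p$ steps for the right edge. On a graph with memory, however, it can steer the token along a path and hope that the path lasts. This suggests the following question.

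> How fast can the best online matching algorithm reach perfect balance, and how much does it gain from the memory of the graph?

### 1.1 Results

An *online matching algorithm* sees the loads and all graphs up to the present one. It chooses both the matching and the rounding (see Section 2.2). Let $T_{\rm perf}$ be the first time at which the discrepancy is at most one. Let $T^*=T^*(n,p,q)$ be the least $t$ such that some online matching algorithm achieves $\Pr[T_{\rm perf}\le t]\ge1/2$ on the stationary graph, from every initial configuration with $\Delta\le n$. Define
$$d=\frac{np}{p+q},\qquad w(\ell)=\left\lceil\frac{(\ell-1)^2}{4}\right\rceil,\qquad \pi_\ell=\min\Big\{1,\frac{d^\ell}{n}\Big\}(1-q)^{w(\ell)},\qquad \tau=\min_{\ell\ge1}\frac1{\pi_\ell},\tag{1}$$
where $\ell$ is an integer. The notation $\tilde\Theta$ hides factors $(\log n)^{O(1)}$.

**Theorem 1.1.** *Fix $0<\varepsilon<1$. Suppose that $d\ge2$ and $p+q\le1$.*

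*(i) If $p+q\ge(\log_2n)^{-2}$ or $d\ge(1+\varepsilon)\ln n$, then $T^*=\tilde\Theta(\tau)$.*

*(ii) If $p+q<(\log_2n)^{-2}$ and $d\le(1-\varepsilon)\ln n$, then $T^*=\tilde\Theta(1/q)$.*

The formula (1) has a simple meaning. A surplus and a deficit are joined by a path of length $\ell$ with probability roughly $\min\{1,d^\ell/n\}$. If they walk toward each other along it, its edges wait a total of $w(\ell)$ steps before being used. Part (i) says that repeatedly betting on paths of a single length is nearly optimal. Rerouting and searching for good positions gain at most a polylogarithmic factor.

For independent graphs, $\tau=1/p$. If $d\ge n^{1/3}$ and $p+q\le1$, then $\pi_1=d/n\le1-q=\pi_3$ and $\pi_\ell\le1-q$ for $\ell\ge2$. Hence
$$T^*=\tilde\Theta\Big(\frac1{1-q}\Big)=\tilde\Theta\Big(\frac1{rp}\Big).$$
In this range, the factor $r$ that multiplies the bound of [14] divides the time for perfect balance. In sparser graphs long paths matter, and a phase transition appears.

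**Theorem 1.2.** *Suppose that $2\le d=n^{o(1)}$ and*
$$\frac{\ln n\cdot\ln\frac1{1-q}}{(\ln d)^2}\to x\in(0,\infty).$$
*Then $T^*=n^{\xi(x)+o(1)}$, where*
$$\xi(x)=\begin{cases}x/4&(x\le2),\\ 1-1/x&(x\ge2).\end{cases}$$
*If $d\to\infty$, the same holds for algorithms restricted to the random rounding of [14].*

For $x<2$, it is best to try paths of typical length. For $x>2$, it is best to wait for a path that is shorter by the factor $2/x$. For example, if $q=1/2$ and $d=2^{\sqrt{\log_2n}}$, then $T^*=n^{1/4+o(1)}$. Independent graphs of the same density require $n^{1-o(1)}$ steps.

Our nearly optimal algorithm is centralized. Section 5.3 gives a local version with a weaker bound, whose exponent in the setting of Theorem 1.2 is $\xi(12x)<1$.

### 1.2 Related works

Random matching algorithms go back to Ghosh and Muthukrishnan [9]. On static graphs, Sauerwald and Sun [13] obtained constant discrepancy on regular graphs within the spectral time bound, and Berenbrink et al. [4] obtained discrepancy three on all connected graphs. Discrepancy two was obtained on complete graphs in [5] and on edge-Markovian graphs in [14]. These results stop short of perfect balance. The view of perfect balance as a meeting problem for random walks is familiar from quantized consensus [11].

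Algorithms that inspect the loads were studied on adversarial dynamic graphs by Dinitz et al. [8] and Gilbert et al. [10]. The latter work is the closest to our question. It shows that no matching algorithm can balance integral loads against an adaptive adversary. It also shows that $\tilde O(n^2/k)$ steps suffice for polynomial total load if about $k$ random vertex pairs are perturbed per step. This is roughly the waiting time for one prescribed edge. Their model differs from ours, where the analogous time $1/p$ can be far from optimal.

Online routing of one packet over randomly changing links was studied by Basu et al. [3] and Akrida et al. [1], who give algorithms and hardness results for computing a best policy. Section 5.4 estimates the value of that policy on edge-Markovian graphs.

## 2 Preliminaries

### 2.1 Edge-Markovian graph and other terminology

Let $p\in(0,1]$, $q\in[0,1)$ and $G_t=(V,E_t)$ with $|V|=n$. Given the past, vertex pairs belong to $E_{t+1}$ independently, with probability $1-q$ if they belong to $E_t$ and with probability $p$ otherwise. Put
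$$\rho=\frac p{p+q}=\frac dn,\qquad\gamma=1-|1-p-q|,\qquad L=\log_2n.$$
Note that $p\le2\rho$. The graph is *stationary* if $G_0$ is the random graph $G(n,\rho)$, in which case every $G_t$ has this law. Throughout, $d\ge2$ and $n$ is sufficiently large.

Call a random graph *fresh* if its edges are independent and all their probabilities lie in $[(1-1/n)\rho,(1+1/n)\rho]$. The second eigenvalue of the two-state chain is $1-p-q$, so
$$\big|\Pr[\{u,v\}\in E_{t+s}\mid G_t]-\rho\big|\le(1-\gamma)^s.$$
Since $n^{-2}\le\rho/n$, the graph $G_{t+W}$ is fresh given the history up to time $t$, where
$$W=\lceil2\gamma^{-1}\ln n\rceil.$$

All paths are simple, and $|P|$ is the number of edges of a path $P$. The function $w$ is nondecreasing and satisfies
$$w(1)=0,\qquad w(2)=1,\qquad w(\ell+2)=w(\ell)+\ell.\tag{2}$$
Let $\ell_*$ be the smallest minimizer in (1). Then $\ell_*\le\lceil\ln n/\ln d\rceil\le L+1$ and $1\le\tau\le n/d$.

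### 2.2 Online matching algorithms and main theorem

Let $\Gamma_t(v)$ be the load of $v$ at time $t$. Let $\mu$ be the average load and $\lceil\mu\rfloor$ an integer nearest to it. We assume $\Delta\ge2$, as otherwise $T_{\rm perf}=0$.

At time $t$, an online matching algorithm knows $n,p,q$, the graphs $G_0,\ldots,G_t$ and the configurations $\Gamma_0,\ldots,\Gamma_t$. It may use random bits that are independent of the graphs. It chooses a matching $M_t\subseteq E_t$. For each $\{u,v\}\in M_t$, the two loads become
$$\Big\lceil\frac{\Gamma_t(u)+\Gamma_t(v)}2\Big\rceil\quad\text{and}\quad\Big\lfloor\frac{\Gamma_t(u)+\Gamma_t(v)}2\Big\rfloor,$$
in an order that the algorithm chooses. Other loads are unchanged. Under *random rounding*, a fair coin decides the order. Thus the algorithms of [14] belong to this class.

Whatever the algorithm does, $\sum_v\varphi(\Gamma_t(v))$ is nonincreasing for every convex function $\varphi$ on the integers.

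**Theorem 2.1.** *There is an absolute constant $C$ such that the following hold whenever $d\ge2$ and $n$ is sufficiently large.*

*(i) Let the graph be stationary. Let $\Gamma_0$ give load $2$ to one fixed vertex, load $0$ to another, and load $1$ to the rest. Then every online matching algorithm satisfies, for all $T\ge0$,*
$$\Pr[T_{\rm perf}\le T]\le CL^{11}\,T/\tau.$$

*(ii) There is an online matching algorithm such that, for every $G_0$ and $\Gamma_0$,*
$$\Pr\Big[T_{\rm perf}\le\frac{CL}{\gamma}\big(\log(\Delta n)+L^8\tau\big)\Big]\ge1-\frac2n.$$

We have not tried to minimize the powers of $L$.

## 3 Two Lemmas for Theorem 2.1

The first lemma serves the lower bound. It concerns all vertices at once, so it applies wherever an algorithm moves the tokens.

Let $H$ be the least positive integer with $d^H>n/L^5$. Then $d^{H-1}\le n/L^5$ and $H-1\le L$. Put $K=2^{31}L^2$. Call a graph *good* if it has the following two properties.

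- **(G1)** For $0\le\ell<H$, every ball of radius $\ell$ has at most $Kd^\ell$ vertices.
- **(G2)** Any two vertices are joined by at most $K$ paths of length less than $H$.

In a good graph, at most $K^2d^\ell$ paths of length $\ell<H$ start at any given vertex.

**Lemma 3.1.** *$G(n,\rho)$ is good with probability at least $1-n^{-2}$.*

*Proof.* For (G1), run a breadth-first search from a vertex, and let $z_i$ be the size of layer $i$. Given the layers up to $i$, the variable $z_{i+1}$ is dominated by a binomial variable of mean $dz_i$. Apply Lemma A.1(i) with $s=4L$, and use $\sqrt{2ms}\le m/L+sL/2$. With probability at least $1-nLe^{-4L}\ge1-n^{-3}$, we get
$$z_{i+1}\le(1+1/L)\,dz_i+3L^2$$
for all roots and all $i<H-1$. As $d\ge2$, this gives $z_i\le e(1+3L^2)d^i$ for $i<H$. Summing over $i\le\ell$ proves (G1).

For (G2), define an *$(h,\ell)$-system* to be a graph built from two isolated vertices by adding $h$ *ears* in turn. An ear is a path of length between $1$ and $\ell$ whose ends are distinct existing vertices, and whose edges and inner vertices are new. Such a system has at most $2h\ell$ vertices. The expected number of $(h,\ell)$-systems in $G(n,\rho)$ is therefore at most
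$$n^2\Big((2h\ell)^2\sum_{j=1}^{\ell}n^{j-1}\rho^j\Big)^h\le n^2\Big(\frac{8h^2\ell^2d^\ell}{n}\Big)^h.\tag{3}$$

Property (G2) is trivial if $H\le2$. Otherwise put $\ell=H-1\ge2$ and $\ell'=\lceil\ell/2\rceil\le2\ell/3$. For $(\lceil L\rceil,\ell)$-systems, (3) is at most $n^2(32/L)^L\le n^{-3}$. For $(16,\ell')$-systems, it is at most $n^{2-16/3+o(1)}\le n^{-3}$, because $d^{\ell'}\le n^{2/3}$. Suppose that neither kind of system occurs.

The union of all $u$–$v$ paths of length at most $\ell$ can be built from $u$ and $v$ by ears of length at most $\ell$. To do so, add the paths one by one, and cut each at the vertices already present. Fewer than $\lceil L\rceil$ ears are used, so the union has at most $4L^2$ vertices.

Likewise, the union of all paths of length at most $\ell'$ between two vertices is built with at most $15$ ears. Its cycle space has dimension at most $14$. Two paths with the same ends differ by an element of the cycle space, so there are at most $2^{14}$ such paths.

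Every $u$–$v$ path of length between $2$ and $\ell$ splits, at one of at most $4L^2$ vertices, into two paths of length at most $\ell'$. Hence there are at most $1+4L^2\cdot2^{28}\le K$ paths of length less than $H$ from $u$ to $v$. The total failure probability is at most $3n^{-3}$. ∎

The second lemma serves the upper bound. Let $A,B\subseteq V$ be disjoint and nonempty. A *candidate* is a path of length $\ell$ in the graph, directed from a vertex of $A$ to a vertex of $B$, with arbitrary inner vertices. Give the candidates independent uniform priorities in $[0,1]$. A candidate is *selected* if its priority exceeds that of every other candidate with which it shares a vertex. Selected candidates are vertex-disjoint. This is the random-priority rule behind the Caro–Wei bound (see [2]).

**Lemma 3.2.** *Fix $A$, $B$ and $1\le\ell\le L+1$, and put $k=\min\{|A|,|B|\}$. In a fresh graph $G$, the expected number of selected candidates is at least*
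$$\frac{k\min\{1,d^\ell/n\}}{24(\ell+1)^7}.$$

*Proof.* Any $j\le\ell$ given edges are all present with probability between $\rho^j/2$ and $2\rho^j$. Put $\kappa=\max\{|A|,|B|\}/n$ and $f(i)=\max\{1,\kappa d^i\}$. Since $\kappa\le1$, we have $f(i)f(j)\le f(i+j)$.

The complete graph contains at least $|A||B|n^{\ell-1}/2$ potential candidates $P$. Thus
$$\sum_P\Pr[P\subseteq G]\ge k\kappa d^\ell/4.\tag{4}$$

Fix $P$, and let $N_P$ count the candidates that meet $P$, including $P$ itself. Give a path the weight $\rho^j$ if it has $j$ edges outside $P$. Then $\mathbf E[N_P\mid P\subseteq G]$ is at most twice the total weight of the potential candidates $Q$ that meet $P$.

Cut $Q$ at its first and last vertices on $P$. This gives three pieces, of lengths $i,m,j\ge0$ with $i+m+j=\ell$. There are at most $(\ell+1)^4$ choices for these lengths and the two cut vertices. Fix them.

The possible first pieces have total weight at most $1$ if $i=0$, and at most $|A|n^{i-1}\rho^i\le\kappa d^i$ otherwise. Their total weight is thus at most $f(i)$. The last pieces similarly contribute at most $f(j)$.

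Cut the middle piece at all its vertices on $P$, and call each part that is not an edge of $P$ a *detour*. Between detours the piece follows $P$, so it is determined by its ordered list of directed detours. Detours of length $a$ with given ends have total weight at most $d^a/n$. Summing over the number $g$ of detours, their ends and their lengths, we bound the total weight of the middle pieces by
$$1+d^m\sum_{g\ge1}\Big(\frac{(\ell+1)^3}{n}\Big)^g\le1+\frac{2(\ell+1)^3d^m}{n}\le3(\ell+1)^3f(m).$$
It follows that $\mathbf E[N_P\mid P\subseteq G]\le6(\ell+1)^7f(\ell)$.

Given $G$, a candidate $P$ is selected with probability $1/N_P$. By Jensen's inequality and (4), the expected number of selected candidates is at least
$$\frac{k\kappa d^\ell}{24(\ell+1)^7f(\ell)}=\frac{k\min\{1,\kappa d^\ell\}}{24(\ell+1)^7}.$$
The claim follows from $\kappa\ge1/n$. ∎

## 4 Proof of Theorem 2.1

### 4.1 Proof strategy

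An algorithm may change its plan in every step, so for the lower bound we read a successful execution backward. We extract one short path that existed at some time and whose middle then lasted long enough. Apart from time zero, this path either had just been created or was nearly of length $H$. Lemma 3.1 bounds the probability of both events for every algorithm.

The upper bound has two phases. Phase I confines the loads to three values. Phase II cancels surpluses against deficits along the disjoint paths supplied by Lemma 3.2.

### 4.2 The lower bound

Consider the configuration in Theorem 2.1(i). By conditioning on its random bits, we may assume that the algorithm is deterministic.

Until perfect balance, exactly one vertex $X_t$ has load $2$ and exactly one vertex $Y_t$ has load $0$. In a step, each of them either stays or moves to its partner in $M_t$. Perfect balance arises exactly when $\{X_t,Y_t\}\in M_t$. Afterward, keep $X_t$ and $Y_t$ at their last values. Note that $X_t$ and $Y_t$ are determined by $G_0,\ldots,G_{t-1}$.

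For a path $P$ of length $\ell$ and $0\le j<\ell/2$, let $P^{(j)}$ be $P$ with $j$ edges removed from each end. Say that $P$ *survives from time $t$* if

- $P^{(j)}\subseteq G_{t+j}$ for all $1\le j<\ell/2$, and
- when $\ell$ is even, at least one of the two middle edges of $P$ lies in $G_{t+\ell/2}$.

The $j$-th condition asks $\ell-2j$ present edges to remain for one more step. The last condition has conditional probability at most $2(1-q)$. By (2), on the event $P\subseteq G_t$,
$$\Pr[P\text{ survives from time }t\mid G_0,\ldots,G_t]\le2(1-q)^{w(\ell)}.\tag{5}$$

A *witness at time $t$* is an $X_t$–$Y_t$ path $P\subseteq G_t$ with $|P|<H$ that survives from time $t$ and is of one of the following types:

- **(a)** $t=0$;
- **(b)** $t\ge1$ and $P\not\subseteq G_{t-1}$;
- **(c)** $t\ge1$, $P\subseteq G_{t-1}$ and $|P|\ge H-2$.

**Lemma 4.1.** *If $H\ge2$ and $T_{\rm perf}=s+1$, then there is a witness at some time $t\le s$.*

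*Proof.* We define $X_t$–$Y_t$ paths $P_t$ in the complete graph on $V$, for $t=s,s-1,\ldots,0$. Let $P_s$ be the edge $\{X_s,Y_s\}$. Given $P_{t+1}$, add the edge $\{X_t,X_{t+1}\}$ if $X_t\ne X_{t+1}$, and the edge $\{Y_t,Y_{t+1}\}$ if $Y_t\ne Y_{t+1}$. The resulting graph is connected. Let $P_t$ be any $X_t$–$Y_t$ path in it.

Then $|P_t|\le|P_{t+1}|+2$. Each added edge lies in $M_t$ and is incident to $X_t$ or $Y_t$. Therefore
$$\text{every edge of }P_t\text{ outside }P_{t+1}\text{ is an end edge of }P_t\text{ and lies in }M_t.\tag{6}$$

Let $t$ be the smallest time such that $P_{t'}\subseteq G_{t'}$ and $|P_{t'}|<H$ for all $t'\in[t,s]$. It exists because $s$ qualifies. Put $P=P_t$ and $\ell=|P|$.

We show by induction on $j<\ell/2$ that $t+j\le s$ and that $P^{(j)}$ is a subpath of $P_{t+j}$. This is clear for $j=0$. Suppose that it holds for $j$, and that $j+1<\ell/2$. Then $P_{t+j}$ has at least three edges, so $t+j<s$. No edge of $P^{(j+1)}$ is an end edge of $P_{t+j}$. By (6), $P^{(j+1)}$ is a subpath of $P_{t+j+1}$. This completes the induction and gives $P^{(j)}\subseteq G_{t+j}$.

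If $\ell$ is even, take $j=\ell/2-1$. The two middle edges of $P$ lie in $P_{t+j}$, so $t+j<s$. They share a vertex, so they do not both lie in the matching $M_{t+j}$. By (6), one of them lies in $P_{t+j+1}\subseteq G_{t+\ell/2}$. Thus $P$ survives from time $t$.

Suppose finally that $P$ is of neither type (a) nor type (b). Then $P_t\subseteq G_{t-1}$, and (6) gives $P_{t-1}\subseteq G_{t-1}$. The minimality of $t$ forces $|P_{t-1}|\ge H$. Hence $\ell\ge H-2$, and $P$ is of type (c). ∎

**Lemma 4.2.** *For each $t$, a witness at time $t$ exists with probability $O(L^{11}/\tau)$.*

*Proof.* For $1\le\ell<H$ we have $d^\ell\le n$, and so
$$\frac{d^\ell}{n}(1-q)^{w(\ell)}=\pi_\ell\le\frac1\tau.\tag{7}$$

*Type (a).* The expected number of $X_0$–$Y_0$ paths of length $\ell$ in $G_0$ is at most $d^\ell/n$. By (5) and (7), the expected number of witnesses is at most $2L/\tau$.

Now let $t\ge1$. By Lemma 3.1, $G_{t-1}$ fails to be good with probability at most $n^{-2}\le1/\tau$. It remains to count witnesses on the event $\mathcal G$ that $G_{t-1}$ is good.

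*Type (b).* Let $U_\ell$ count the $X_t$–$Y_t$ paths of length $\ell<H$ that lie in $G_t$ but not in $G_{t-1}$. Condition on $G_0,\ldots,G_{t-1}$, and assume $\mathcal G$.

Such a path has a maximal initial segment in $G_{t-1}$, of length $i\ge0$, and a maximal final segment in $G_{t-1}$, of length $j\ge0$. For given $i$ and $j$, there are at most $K^4d^{i+j}$ choices of these segments.

If $i+j=\ell-1$, one newborn edge joins the segments. The contribution to the expectation of $U_\ell$ is at most $K^4d^{\ell-1}p\le2K^4d^\ell/n$.

Otherwise, the segments are joined by a newborn edge, a path of length $m=\ell-i-j-2\ge0$, and a second newborn edge. Let $Z_m$ count all directed paths of length $m$ in $G_t$. The edges of $G_t$ are conditionally independent, so the contribution is at most
$$K^4d^{i+j}p^2\,\mathbf E[Z_m\mid G_{t-1}].$$
By stationarity, $\mathbf E[Z_m]\le nd^m$. The displayed quantity thus has expectation at most $4K^4d^\ell/n$.

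There are at most $L^2$ pairs $(i,j)$, so $\mathbf E[U_\ell\mathbf 1_{\mathcal G}]\le4L^2K^4d^\ell/n$. Apply (5) and (7), and sum over $\ell$. The expected number of witnesses of type (b) on $\mathcal G$ is at most $8L^3K^4/\tau=O(L^{11}/\tau)$.

*Type (c).* Condition again on $G_0,\ldots,G_{t-1}$, and assume $\mathcal G$. By (G2), at most $K$ paths are eligible. One of length $\ell\ge H-2$ lies in $G_t$ and then survives with probability at most
$$2(1-q)^{\ell+w(\ell)}=2(1-q)^{w(\ell+2)}\le2(1-q)^{w(H)}\le2L^5\pi_H\le\frac{2L^5}{\tau}.$$
Here we used (2), (5) and $d^H/n>L^{-5}$. This type contributes $O(L^7/\tau)$. ∎

### 4.3 Phase I

A round of Phase I consists of $W$ idle steps, in which the matching is empty, followed by one step with the LR matching of Lemma A.2. The rounding is arbitrary. The next lemma is essentially the theorem of [14] for nearly independent graphs. We include a short proof, which combines a quadratic potential, as in [5], with a dichotomy between high and low loads, as in [14].

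**Lemma 4.3 (Phase I).** *After $O(\log(\Delta n))$ rounds, all loads are within one of $\lceil\mu\rfloor$ with probability at least $1-1/n$.*

*Proof.* Condition on the history at the start of a round. The graph used in the round is fresh. A given pair $\{u,v\}$ is an edge with probability at least $\rho/2$. Given that it is an edge, the sum of the two degrees has expectation at most $2+4d\le5d$. By Lemma A.2 and Jensen's inequality, the pair is matched with probability at least $\frac\rho2\cdot\frac1{40d}=\frac1{80n}$.

Put $y(v)=\Gamma(v)-\lceil\mu\rfloor$, so that $|\sum_vy(v)|\le n/2$. Let $\varphi(a)=a(a-1)$ for $a\ge1$, and $\varphi(a)=0$ otherwise. By convexity, the potentials
$$\Phi_+=\sum_v\varphi(y(v)),\qquad\Phi_-=\sum_v\varphi(-y(v))$$
never increase. If a vertex with $y=a\ge2$ is matched to one with $y\le0$, their contribution to $\Phi_+$ falls from $\varphi(a)$ to at most
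$$\varphi(\lceil a/2\rceil)+\varphi(\lfloor a/2\rfloor)\le\frac{a^2+1}{2}-a\le\frac{\varphi(a)}2.$$
Hence, if at least $n/8$ vertices have $y\le0$, the expected decrease of $\Phi_+$ is at least $\Phi_+/1280$. The symmetric statement holds for $\Phi_-$.

Unless both potentials vanish, one of these statements applies to a positive potential. Indeed, suppose that $\Phi_+>0$ but fewer than $n/8$ vertices have $y\le0$. Then the statement for $\Phi_-$ applies. Moreover $\Phi_->0$, since otherwise $\sum_vy(v)>7n/8-n/8>n/2$.

Put $\Psi=(1+\Phi_+)(1+\Phi_-)-1$. A positive integer $\Phi$ satisfies $\Phi\ge(1+\Phi)/2$, so the expected decrease of $\Psi$ in a round is at least $\Psi/2560$. Initially $\Psi\le(1+n\Delta^2)^2$. By Markov's inequality, $\Psi=0$ after $O(\log(\Delta n))$ rounds with probability at least $1-1/n$. ∎

### 4.4 Phase II

Suppose now that $y(v)\in\{-1,0,1\}$ for all $v$. Let $A$ be the set of *surplus* vertices, with $y=1$, and $B$ the set of *deficit* vertices, with $y=-1$. By convexity, neither $|A|$ nor $|B|$ ever increases. The balance is perfect exactly when $k=\min\{|A|,|B|\}$ is zero.

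A round of Phase II consists of the following steps.

1. Idle for $W$ steps.
2. In the current graph, select candidates of length $\ell_*$ from $A$ to $B$, as in Lemma 3.2.
3. Shorten each selected path to the part between its first deficit vertex and the last surplus vertex before that. All inner vertices now have $y=0$.
4. For $\ell_*$ steps, starting with the current one, process these paths in parallel. Abandon a path if one of its remaining edges is absent. Otherwise act according to its remaining length $\ell$:
   - If $\ell\ge3$, match both end edges, and round so that the surplus and the deficit move inward.
   - If $\ell=2$, move only the surplus inward.
   - If $\ell=1$, match the edge. The surplus and the deficit cancel.

The chosen edges form a matching, because the paths are vertex-disjoint.

**Lemma 4.4 (Phase II).** *After $O(L^8\tau)$ rounds, the balance is perfect with probability at least $1-1/n$.*

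*Proof.* Condition on everything up to the selection. A path of length $1$ always gives a cancellation, and one of length $2$ does so with probability $1-q$. A path of length $\ell\ge3$ becomes one of length $\ell-2$, which is present in the next graph with probability $(1-q)^{\ell-2}$. By (2), a path of length $\ell\le\ell_*$ gives a cancellation with probability $(1-q)^{w(\ell)}\ge(1-q)^{w(\ell_*)}$.

Each cancellation reduces $k$ by one. The sets $A$ and $B$ do not change during the idle steps, so Lemma 3.2 applies conditionally on the history at the start of the round. The conditional expectation of $k$ at the end of the round is therefore at most
$$k\Big(1-\frac{\pi_{\ell_*}}{24(\ell_*+1)^7}\Big)\le k\Big(1-\frac1{24(L+2)^7\tau}\Big).$$
Initially $k\le n$, and Markov's inequality gives the claim. ∎

### 4.5 Final step of the proof

*Proof of Theorem 2.1.* If $H=1$, then $\tau\le n/d<L^5$, and (i) is trivial. Otherwise, Lemma 4.1 shows that $T_{\rm perf}\le T$ requires a witness at one of at most $T$ times. Lemma 4.2 and a union bound give (i).

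For (ii), run Phase I and then Phase II. Each round takes at most $W+\ell_*=O(L/\gamma)$ steps, so the claim follows from Lemmas 4.3 and 4.4. ∎

## 5 Implications of Theorem 2.1

### 5.1 Slowly changing graphs and Theorem 1.1

The bounds in Theorem 2.1 differ by the factor $1/\gamma$, which is large for a nearly static graph. Above the connectivity threshold, expansion makes the idle steps unnecessary.

**Lemma 5.1.** *Fix $0<\varepsilon<1$. If $q\le L^{-2}$ and $d\ge(1+\varepsilon)\ln n$, then $T^*=O(L^4)$.*

*Proof.* Constants in this proof may depend on $\varepsilon$. Call a graph *expanding* if its degrees are at most $8d$, and at least $\eta d|S|$ edges leave every set $S$ with $|S|\le n/2$.

For a small constant $\eta>0$, Lemma A.1(ii) shows that a given set of size $s\le n/2$ fails in $G(n,\rho)$ with probability at most $n^{-(1+\varepsilon/2)s(1-s/n)}$. Multiplied by $\binom ns$, this is at most $n^{-\varepsilon s/4}$ if $s\le\varepsilon n/6$, and at most $2^nn^{-\varepsilon n/12}$ otherwise. Lemma A.1(iii) bounds the degrees. Hence $G(n,\rho)$ is expanding with probability $1-O(n^{-\varepsilon/4})$, and the first $L^5$ graphs are all expanding with probability $1-o(1)$. In the estimates below, we set each potential to zero once a nonexpanding graph occurs.

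First use LR matchings with random rounding for $O(L)$ steps. Exact averaging of a real vector $z$ on an edge $\{u,v\}$ reduces its squared distance from its mean by $(z_u-z_v)^2/2$. By Lemmas A.2 and A.3, this squared distance contracts by a constant factor in expectation in every step. Apply this to the $n$ unit vectors. With probability $1-o(1)$, all entries of the product of the averaging matrices are within $n^{-4}$ of $1/n$. Since $\Delta\le n$, Lemma A.4 with $\delta=L/2$ shows that the discrepancy is then at most $L$ with probability $1-o(1)$.

Next, let $a$ and $b\le a-2$ be the largest and smallest loads. Let $A$ and $B$ be the sets of vertices with these loads, and put $k=\min\{|A|,|B|\}$. We claim that an expanding graph contains $\Omega(k/L)$ vertex-disjoint $A$–$B$ paths of length $O(L)$.

Every set $S$ with $|S|\le n/2$ has at least $\nu|S|$ outside neighbors, where $\nu=\eta/8$. Suppose that the paths chosen so far cover a set $U$ with $|U|\le\nu k/4$, and delete $U$. The balls around $A\setminus U$ and $B\setminus U$ start with at least $k/2$ vertices. They grow by a factor of at least $1+\nu/2$ per layer until they have more than $n/2$ vertices. They therefore meet within $O(L)$ layers and give another path. This proves the claim.

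Suppose that $|A|\le|B|$; the other case is symmetric. Each path contains a subpath that starts at load $a$, passes only through load $a-1$, and ends at a load of at most $a-2$. Move one token along it, one edge per step, and average on the last edge. This reduces $|A|$ by one with probability at least $(1-q)^{O(L^2)}=\Omega(1)$.

With $a$ and $b$ held fixed, neither $|A|$ nor $|B|$ increases. Thus a round of $O(L)$ steps contracts $|A||B|$ by a factor $1-\Omega(1/L)$ in expectation. After $O(L^2)$ rounds, this product is zero except with probability $1/n$, and the discrepancy has decreased. At most $L$ repetitions give perfect balance. ∎

*Proof of Theorem 1.1.* Here $\gamma=p+q$. Theorem 2.1(i) always gives $T^*=\Omega(\tau/L^{11})$. The upper bound in (i) follows from Theorem 2.1(ii) if $p+q\ge L^{-2}$, and from Lemma 5.1 otherwise.

In (ii), taking $\ell=\lceil L\rceil$ in (1) gives $\tau=O(1)$. Theorem 2.1(ii) then yields $T^*=\tilde O(1/q)$.

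For the lower bound, give load $0$ to $\lfloor n/2\rfloor$ vertices and load $3$ to the others. Every vertex must be matched before the balance is perfect. With probability $1-o(1)$, the graph $G_0$ has an isolated vertex, because $d\le(1-\varepsilon)\ln n$ (see [6]). That vertex gains an edge within $t$ steps with probability at most $npt\le2dqt$. Hence $T^*=\Omega(1/(qL))$. ∎

### 5.2 The time exponent

*Proof of Theorem 1.2.* The hypotheses give $q=\Omega(1/L)$, $1-q=n^{-o(1)}$ and $p\le n^{-1+o(1)}$. Thus Theorem 1.1(i) applies.

Write $\ell=z\ln n/\ln d$. For $1\le\ell\le\lceil\ln n/\ln d\rceil$, the values $z$ form a grid of mesh $o(1)$ from $o(1)$ to $1+o(1)$. Uniformly on this grid,
$$\frac{\ln(1/\pi_\ell)}{\ln n}=\max\{0,1-z\}+\frac{xz^2}4+o(1).$$
On $[0,1]$, the main term is smallest at $z=\min\{1,2/x\}$, where it equals $\xi(x)$.

Under random rounding, Phase I and the lower bound are unchanged. In Phase II, abandon a path whenever a coin prevents an intended move. A path needs at most $\ell_*-1\le\ln n/\ln d$ moves. The bound of Lemma 4.4 thus grows by a factor of at most $2^{\ell_*-1}\le n^{1/\log_2d}$, which is $n^{o(1)}$ if $d\to\infty$. ∎

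### 5.3 Oblivious and local algorithms

We first record the folklore lower bound for matchings that ignore the loads. Suppose that the matchings are independent of $\Gamma_0$ and of the coins of random rounding. In the configuration of Theorem 2.1(i), choose the ordered pair $(X_0,Y_0)$ uniformly.

Until the cancellation, a step can be realized by swapping the ends of each matched edge with probability $1/2$. These swaps define permutations that are independent of $(X_0,Y_0)$. The image of this pair stays uniform, and it forms an edge of $M_t$ with probability at most $1/(n-1)$. Hence, for each $T$, some initial configuration satisfies $\Pr[T_{\rm perf}\le T]\le T/(n-1)$.

Beating this bound does not require a global view. Call an algorithm *local* if, in each step, a vertex makes a bounded number of message exchanges with its current neighbors. Messages may be of any size. Vertices have identifiers and a common clock, and they know $n,p,q$ and $\Delta$.

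**Proposition 5.2.** *A local algorithm satisfies Theorem 2.1(ii) with $\tau$ replaced by*
$$\tau_{\rm loc}=\min_{\ell\ge1}\ \max\{1,n/d^\ell\}(1-q)^{-3\ell^2}.$$

*Proof.* Phase I is already local. In Phase II, let $\ell\le L+1$ attain the minimum, and let $G$ be the graph after the idle steps. Replace the rest of the round by three stages of $\ell$ steps.

1. Every vertex floods probes along those edges of $G$ that are currently present. A probe records the vertices and loads on its path.
2. Suppose that a probe has traversed a path of length $\ell$ whose last load is two below its first. Its last vertex draws a priority and returns the probe along the path.
3. Each vertex serves only the path of highest priority among those returned through it, including those that begin or end there. Each path prescribes the schedule of Section 4.4. A scheduled edge is matched if it is present and both its ends serve that path.

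The returned paths are candidates in $G$, and we may imagine that all candidates have priorities. If the edges of a selected candidate remain for all $3\ell$ steps, then all its vertices serve it, and it gives a cancellation. Given $G$ and the priorities, this has probability at least $(1-q)^{3\ell^2}$. Other matched edges cannot increase $|A|$ or $|B|$. The proof of Lemma 4.4 now applies. ∎

In the setting of Theorem 1.2, the computation in Section 5.2 gives $\tau_{\rm loc}=n^{\xi(12x)+o(1)}$.

### 5.4 Routing one packet

In the Best Policy problem of [1], a traveler sees the graphs up to the present one and may cross one edge per step. The aim is to reach a fixed target, distinct from the starting vertex. Let $\tau_1$ be defined by (1) with $w(\ell)$ replaced by $\binom\ell2$.

**Proposition 5.3.** *On a stationary edge-Markovian graph with $d\ge2$, the minimum expected arrival time is $\Omega(\tau_1/L^{11})$ and $O(L^8\tau_1/\gamma)$.*

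*Proof.* For the upper bound, use the rounds of Phase II with $A$ consisting of the traveler's position and $B$ of the target. Only one end moves, so a path of length $\ell$ is completed with probability $(1-q)^{\binom\ell2}$. At most one candidate is selected. By Lemma 3.2, each round succeeds with probability $\Omega(1/(L^7\tau_1))$.

For the lower bound, repeat Section 4.2 with $Y_t$ fixed. Now $P^{(j)}$ loses $j$ edges at the traveler's end only, and survival means that $P^{(j)}\subseteq G_{t+j}$ for $1\le j<\ell$. This has conditional probability $(1-q)^{\binom\ell2}$.

Only the first edge of $P_t$ can lie outside $P_{t+1}$. Hence $P_t^{(j)}$ is a final segment of $P_{t+j}$, and Lemma 4.1 holds with $|P|\ge H-1$ in type (c). The identity $\ell+\binom\ell2=\binom{\ell+1}2$ replaces (2) in Lemma 4.2. Thus the probability of arrival within $T$ steps is $O(L^{11}T/\tau_1)$. ∎

## 6 Concluding Remark

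For $d\ge2$ and $p+q\le1$, we determined $T^*$ up to polylogarithmic factors, except when both $p+q<L^{-2}$ and $d=(1+o(1))\ln n$. The persistence of edges, which weakens the known bound for discrepancy two, can speed up perfect balancing by a polynomial factor.

The optimal exponent for local algorithms remains open; in the setting of Theorem 1.2, it lies between $\xi(x)$ and $\xi(12x)$. Also, our algorithm has idle steps, so it does not satisfy the fairness condition of [14]. We do not know whether an algorithm with a constant fairness parameter attains the same bound.

## References

[1] E. C. Akrida, G. B. Mertzios, S. Nikoletseas, C. Raptopoulos, P. G. Spirakis and V. Zamaraev. How fast can we reach a target vertex in stochastic temporal graphs? ICALP 2019. arXiv:1903.03636.

[2] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[3] P. Basu, A. Bar-Noy, R. Ramanathan and M. P. Johnson. Modeling and analysis of time-varying graphs. arXiv:1012.0260, 2010.

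[4] P. Berenbrink, R. Elsässer, T. Friedetzky, H. Hosseinpour, D. Kaaser, P. Kling and T. Sauerwald. (Almost) perfect discrete iterative load balancing. arXiv:2510.15473, 2025.

[5] P. Berenbrink, T. Friedetzky, D. Kaaser and P. Kling. Tight & simple load balancing. IPDPS 2019.

[6] B. Bollobás. *Random Graphs*. Cambridge University Press, 2nd edition, 2001.

[7] A. Clementi, C. Macci, A. Monti, F. Pasquale and R. Silvestri. Flooding time of edge-Markovian evolving graphs. *SIAM J. Discrete Math.* 24, 2010.

[8] M. Dinitz, J. Fineman, S. Gilbert and C. Newport. Load balancing with bounded convergence in dynamic networks. INFOCOM 2017.

[9] B. Ghosh and S. Muthukrishnan. Dynamic load balancing by random matchings. *J. Comput. Syst. Sci.* 53, 1996.

[10] S. Gilbert, U. Meir, A. Paz and G. Schwartzman. On the complexity of load balancing in dynamic networks. SPAA 2021. arXiv:2105.13194.

[11] A. Kashyap, T. Başar and R. Srikant. Quantized consensus. *Automatica* 43, 2007.

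[12] B. Mohar. Isoperimetric numbers of graphs. *J. Combin. Theory Ser. B* 47, 1989.

[13] T. Sauerwald and H. Sun. Tight bounds for randomized load balancing on arbitrary network topologies. FOCS 2012.

[14] T. Shiraga and S. Kijima. An analysis of load-balancing algorithms on edge-Markovian evolving graphs. arXiv:2208.12130, 2022.

## A Tools

**Lemma A.1 (Bernstein and Chernoff bounds).** *Let $Z$ be a binomial random variable.*

*(i) If $\mathbf E[Z]\le m$ and $s>0$, then $\Pr[Z\ge m+\sqrt{2ms}+2s/3]\le e^{-s}$.*

*(ii) If $\mathbf E[Z]=m$ and $0<\alpha<1$, then $\Pr[Z\le\alpha m]\le e^{-m(1-\alpha+\alpha\ln\alpha)}$.*

*(iii) If $\mathbf E[Z]\le m$, then $\Pr[Z\ge8m]\le e^{-8m}$.*

**Lemma A.2 (LR matching [9]; see also [14, Section 5.2]).** *On any graph, a local randomized rule that ignores the loads produces a matching that contains each edge $\{u,v\}$ with probability at least $1/(8\max\{\deg u,\deg v\})$.*

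**Lemma A.3 (Cheeger's inequality; see [12]).** *Suppose that a graph $(V,E)$ has degrees at most $D$, and that at least $h|S|$ edges leave each set $S$ with $|S|\le n/2$. Then every $z\in\mathbb R^V$ with mean $\bar z$ satisfies*
$$\sum_{\{u,v\}\in E}(z_u-z_v)^2\ge\frac{h^2}{2D}\sum_v(z_v-\bar z)^2.$$

**Lemma A.4 ([4, Lemma 3.2] for a unit vector; see also [13]).** *Fix $t$ matchings such that exact averaging along them takes every real vector of discrepancy at most $\Delta$ to one of discrepancy at most $1/(2n)$. If $\Gamma_0$ has discrepancy at most $\Delta$ and the rounding is random, then for every vertex $v$ and every $\delta\ge1$,*
$$\Pr\big[|\Gamma_t(v)-\mu|\ge\delta\big]\le2\exp\Big(-\frac{(\delta-1/(2n))^2}{4}\Big).$$
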